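\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries Convergence of Memory-Driven Bounded Confidence Dynamics: A Short Proof Based on an Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long memory destroys the monotonicity behind the elementary analysis of the Hegselmann-Krause model. This paper gives a short, self-contained convergence proof for the fractional-order model of Jiang, Su, Ren and Yu. For every order $\alpha\in(0,1)$ and every initial state, the neighbor sets are eventually constant and the opinions converge to an equilibrium, in the sense that any two limits are equal or at least the confidence threshold apart. The proof applies one elementary inequality twice. It does not use order preservation, on which the original argument relies and which fails already for three agents. We also show that the limit is a fixed point of the update rule for almost every initial state, but not always, because two clusters can converge to exactly the threshold distance.
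\end{abstract}

\textbf{Keywords}: Memory, Fractional-Order, Hegselmann-Krause Model, Lyapunov Function

\section{Introduction}

A basic question in opinion dynamics is whether repeated local interactions bring opinions to rest. In bounded confidence models an agent listens only to those whose opinions are close to its own, so the network changes with the state \cite{survey}. For the classical Hegselmann-Krause (HK) model \cite{HK} the answer is well known: agents keep their order, the extreme opinions move inward, and the system stops in finite time.

Fractional differences are one way to give the agents a memory \cite{MW}. Jiang, Su, Ren and Yu \cite{JSRY} proposed a normalized model of this kind, in which each agent averages its neighbors' present opinions with a weighted mean of its own entire past. Their main result \cite[Theorem 3.3]{JSRY} states that every trajectory converges to an equilibrium. Their argument, the only earlier one we know, invokes order preservation to single out the highest agent. It then extracts a decreasing subsequence of that agent's opinions, estimates truncated memory sums to pass to the full sequence, and repeats this cluster by cluster.

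Energy methods offer another route. For the memoryless model, Roozbehani, Megretski and Frazzoli \cite{RMF} showed that a truncated quadratic energy controls the squared steps; see also \cite{Martinsson}. Hegarty, Martinsson and Wedin \cite{HMW} treated the HK model on the circle in three stages: the steps are square summable, the graph stops changing, and the steps are summable; see also \cite{CFN}. Energies containing a weighted history term are classical in viscoelasticity \cite{Dafermos} and are also used for time-fractional gradient flows \cite{FKW}. Pignotti and Wang \cite{PW} recently applied them to consensus in continuous time, assuming all-to-all coupling and exponentially decaying kernels. Neither assumption holds here.

This paper follows the three stages of \cite{HMW}, with the energy of \cite{RMF} augmented by a history term. The key point is that the ratios of consecutive memory weights increase, a property exploited in the same way in Kaluza's theorem on reciprocal power series \cite{Kaluza}. Keeping this ratio in the estimate for the history term lets one inequality settle both the first and the third stage. For every $\alpha\in(0,1)$ we obtain the following:
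\begin{itemize}
\item From every initial state, the opinions converge to clusters at least the threshold apart, and the limit is stationary for the final neighbor sets (asymptotic convergence).
\item From almost every initial state, the limit remains stationary when the neighbor sets are recomputed at the limit (fixed point).
\item If all agents are initially neighbors, they have a common limit (consensus).
\end{itemize}

\noindent Two assertions of \cite{JSRY} need correction:
\begin{itemize}
\item The order of opinions need not be preserved, contrary to \cite[Theorem 3.1]{JSRY}.
\item Distinct limits can be exactly the threshold apart, whereas the proof of \cite[Theorem 3.3]{JSRY} asserts strict separation. That paper does not define ``equilibrium''. If the word means a fixed point with recomputed neighbor sets, that clause of the theorem is false for some initial states, and we prove it outside a null set.
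\end{itemize}

Section 2 recalls the model. Section 3 treats order, convergence and consensus. Section 4 constructs a trajectory whose limit is not a fixed point, and Section 5 concludes.

\section{Model}

\subsection{Hegselmann-Krause model}

Agent $i\in\mathcal V=\{1,\dots,n\}$ holds the opinion $x_i(k)\in[0,1]$ at time $k\ge0$. For a threshold $\epsilon\in(0,1]$, its neighbor set is
\[
I_i(k)=\{j\in\mathcal V:\ |x_i(k)-x_j(k)|\le\epsilon\}.
\]
The classical rule replaces $x_i(k)$ by the mean opinion over $I_i(k)$.

Let $G_k$ be the set of unordered pairs of distinct neighbors at time $k$, and let $D_k$ be the diagonal matrix with entries $|I_i(k)|$. The Laplacian $L_k$, given by $(L_kz)_i=\sum_{j\in I_i(k)}(z_i-z_j)$, satisfies
\begin{equation}\label{eq:lap}
\langle z',L_kz\rangle=\sum_{\{i,j\}\in G_k}(z'_i-z'_j)(z_i-z_j).
\end{equation}
All norms and inner products are Euclidean.

\subsection{Fractional-order difference operator}

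Fix $\alpha\in(0,1)$. The Gr\"unwald-Letnikov difference of order $\alpha$ has coefficients $a_r^{(\alpha)}=(-1)^r\binom{\alpha}{r}$. For $r\ge 0$ put
\[
w_r=|a_{r+1}^{(\alpha)}|=\frac{\alpha}{r+1}\prod_{m=1}^{r}\Big(1-\frac{\alpha}{m}\Big)>0,
\qquad \rho_r=\frac{w_{r+1}}{w_r}.
\]

\begin{prop}\label{prop:w}
We have $\sum_{r\ge0}w_r\le1$, $\rho_k<1$, and $w_{r+1}\le\rho_kw_r$ for $0\le r\le k$.
\end{prop}

\begin{proof}
If $p_r$ denotes the product above, then $p_0=1$ and $w_r=p_r-p_{r+1}$, so the sum telescopes. The ratio $\rho_r=1-\frac{1+\alpha}{r+2}$ is less than $1$ and increases with $r$.
\end{proof}

For a sequence $y$ of numbers or vectors, write $\Delta y(k)=y(k+1)-y(k)$ and define its \emph{memory force} and \emph{memory energy} by
\[
g_y(k)=\sum_{s=0}^{k}w_{k-s}\big(y(k)-y(s)\big),\qquad
M_y(k)=\sum_{s=0}^{k}w_{k-s}\|y(k)-y(s)\|^2 .
\]

\subsection{Memory-based bounded confidence model}

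In this notation the model of \cite{JSRY} is
\begin{equation}\label{eq:model}
x_i(k+1)=\frac1{|I_i(k)|}\Big[\sum_{j\in I_i(k)\setminus\{i\}}x_j(k)+\sum_{s=0}^{k-1}w_{k-s}x_i(s)+\Big(1-\sum_{s=0}^{k-1}w_{k-s}\Big)x_i(k)\Big].
\end{equation}
The right side is a convex combination, so all opinions stay in the interval spanned by the initial ones. Subtracting $x_i(k)$ and multiplying by $|I_i(k)|$ gives the equivalent form
\begin{equation}\label{eq:force}
D_k\,\Delta x(k)+L_kx(k)+g_x(k)=0 .
\end{equation}

The neighbor sets depend discontinuously on the state, so two notions of rest must be distinguished.

\begin{defn}\label{def:eq}
A configuration $z$ is an \emph{equilibrium} if any two of its coordinates are equal or at least $\epsilon$ apart. It is a \emph{fixed point} if the solution of \eqref{eq:model} starting at $z$ is constant.
\end{defn}

The first notion is the usual one when confidence intervals are open, as in \cite{BHT}. By \eqref{eq:lap} and \eqref{eq:force}, $z$ is a fixed point exactly when any two of its coordinates are equal or more than $\epsilon$ apart.

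\section{Dynamical properties of the model}

\subsection{Failure of the Order-Preserving Property}

We first note that a convergence proof cannot assume that one agent always holds the highest opinion.

\begin{example}\label{ex:order}
Let $\epsilon=\frac45$ and $x(0)=(0,\frac45,1)$. Then $x(1)=(\frac25,\frac35,\frac9{10})$. All three agents are now neighbors, so $x_i(2)=\frac{19}{30}+\frac{w_1}{3}(x_i(0)-x_i(1))$. For every $\alpha\in(0,1)$, agent $2$ therefore overtakes agent $3$:
\[
x_2(2)=\frac{19}{30}+\frac{w_1}{15}>\frac{19}{30}+\frac{w_1}{30}=x_3(2).
\]
\end{example}

\subsection{Asymptotic Convergence}

\begin{thm}[Asymptotic Convergence]\label{thm:main}
Let $\alpha\in(0,1)$ and $\epsilon\in(0,1]$. For every $x(0)\in[0,1]^n$, the solution of \eqref{eq:model} has the following properties:
\begin{itemize}
\item The limit $x^*=\lim_{k\to\infty}x(k)\in[0,1]^n$ exists.
\item It is an equilibrium in the sense of Definition \ref{def:eq}. Moreover, $I_i(k)=\{j:x_j^*=x_i^*\}$ for all $i$ and all large $k$, and the constant sequence $x^*$ solves \eqref{eq:model} with these neighbor sets.
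\end{itemize}
\end{thm}

The proof uses the following inequality twice.

\begin{lem}\label{lem:memory}
For every sequence $y$ and every $k\ge0$,
\[
\rho_k^{-1}M_y(k+1)\le M_y(k)+2\langle\Delta y(k),g_y(k)\rangle+\|\Delta y(k)\|^2 .
\]
\end{lem}

\begin{proof}
The term $s=k+1$ of $M_y(k+1)$ vanishes, and $w_{k+1-s}\le\rho_kw_{k-s}$ for $0\le s\le k$. Hence
\[
\rho_k^{-1}M_y(k+1)\le\sum_{s=0}^kw_{k-s}\|y(k)-y(s)+\Delta y(k)\|^2 .
\]
Expand the squares and use $\sum_r w_r\le1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}

\emph{Step 1: The steps tend to zero.} Put
\[
P(k)=\sum_{i<j}\min\{(x_i(k)-x_j(k))^2,\epsilon^2\},
\]
and write $v=\Delta x(k)$. A pair outside $G_k$ already contributes the largest possible value to $P(k)$. A pair in $G_k$ contributes its squared distance to $P(k)$, and at most its new squared distance to $P(k+1)$. Using \eqref{eq:lap}, then $(v_i-v_j)^2\le2v_i^2+2v_j^2$, and finally \eqref{eq:force}, we get
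\begin{align*}
P(k+1)-P(k)&\le2\langle v,L_kx(k)\rangle+\sum_{\{i,j\}\in G_k}(v_i-v_j)^2\\
&\le2\langle v,L_kx(k)\rangle+2\sum_i\big(|I_i(k)|-1\big)v_i^2\\
&=-2\langle v,g_x(k)\rangle-2\|v\|^2 .
\end{align*}
Add Lemma \ref{lem:memory} with $y=x$. The memory forces cancel, and since $\rho_k<1$,
\begin{equation}\label{eq:energy}
P(k+1)+M_x(k+1)\le P(k)+M_x(k)-\|\Delta x(k)\|^2 .
\end{equation}
As $P+M_x\ge0$, it follows that $\Delta x(k)\to0$.

\smallskip
\emph{Step 2: The neighbor sets become constant.} By Step 1, $x(k)-x(k-r)\to0$ for each fixed $r$. These differences are uniformly bounded and $\sum_r w_r<\infty$, so $g_x(k)\to0$ by dominated convergence. Then \eqref{eq:force} gives $L_kx(k)\to0$, and therefore
\begin{equation}\label{eq:edges}
\sum_{\{i,j\}\in G_k}(x_i(k)-x_j(k))^2=\langle x(k),L_kx(k)\rangle\longrightarrow0 .
\end{equation}
Thus, for all large $k$, neighbors are within $\epsilon/3$ of each other and no agent moves by more than $\epsilon/3$. By the triangle inequality, the neighbor relation is then transitive and $G_k\subseteq G_{k+1}$. There are finitely many pairs, so from some time $K$ on the neighbor relation is a fixed equivalence relation.

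\smallskip
\emph{Step 3: Each class converges.} Let $C$ be one of its classes, and put $y(k)=\frac1{|C|}\sum_{i\in C}x_i(k)$ for all $k\ge0$. For $k\ge K$, average \eqref{eq:force} over $C$. The Laplacian terms cancel in pairs, leaving $g_y(k)=-|C|\,\Delta y(k)$. Since $|C|\ge1$, Lemma \ref{lem:memory} gives $\rho_k^{-1}M_y(k+1)\le M_y(k)-|\Delta y(k)|^2$. Dividing by $w_k$ and using the arithmetic-geometric mean inequality, we obtain
\begin{equation}\label{eq:length}
2|\Delta y(k)|\le w_k+\frac{|\Delta y(k)|^2}{w_k}\le w_k+\frac{M_y(k)}{w_k}-\frac{M_y(k+1)}{w_{k+1}} .
\end{equation}
Summing gives $2\sum_{k\ge K}|\Delta y(k)|\le1+M_y(K)/w_K$. Hence $y(k)$ converges, and by \eqref{eq:edges} every $x_i(k)$ with $i\in C$ has the same limit.

Agents in different classes are more than $\epsilon$ apart for all $k\ge K$, so their limits are at least $\epsilon$ apart. Thus $x^*$ is an equilibrium, and the classes are the sets $\{j:x_j^*=x_i^*\}$. Finally, $L_Kx^*=0$ and a constant sequence has no memory force, so $x^*$ solves \eqref{eq:force} with the final neighbor sets.\hfill$\Box$

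\begin{rem}
Only positivity and Proposition \ref{prop:w} were used about the weights, and opinions were never compared in order. The same proof therefore applies to all positive weights with those properties, and to opinions in $\mathbb R^d$ with the Euclidean distance. It also covers the memoryless case $\alpha=0$: Steps 1 and 2 hold with $g_x=0$ and $M_x=0$, and in Step 3 one has $\Delta y(k)=0$.
\end{rem}

The stronger notion of rest holds outside a null set.

\begin{prop}[Fixed Point]\label{prop:fixed}
Fix $n$, $\alpha\in(0,1)$ and $\epsilon\in(0,1]$. The limit $x^*$ is a fixed point if and only if no two of its coordinates differ by exactly $\epsilon$. This is the case for Lebesgue-almost every $x(0)\in[0,1]^n$.
\end{prop}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main} and the description of fixed points after Definition \ref{def:eq}.

For the second, prescribe an eventually constant sequence of graphs. With these graphs, \eqref{eq:force} is a linear recursion. The initial vectors whose solutions converge form a linear subspace of $\mathbb R^n$, on which $x_i^*-x_j^*$ is a linear functional. The set where this functional equals $\epsilon$ is empty or an affine subspace missing the origin, so it is null. There are countably many choices of the graph sequence and of $i,j$. By Theorem \ref{thm:main}, the resulting null sets cover all exceptional initial states.
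\end{proof}

\subsection{Consensus Criterion}

The consensus result \cite[Theorem 3.5]{JSRY} now follows without order preservation.

\begin{thm}
Let $\alpha\in(0,1)$. If $\max_ix_i(0)-\min_ix_i(0)\le\epsilon$, then all opinions in \eqref{eq:model} converge to a common limit.
\end{thm}

\begin{proof}
The opinions stay in an interval of length at most $\epsilon$, so $I_i(k)=\mathcal V$ for all $i$ and $k$. Apply Theorem \ref{thm:main}.
\end{proof}

\section{Example}

This section shows that ``almost every'' cannot be replaced by ``every'' in Proposition \ref{prop:fixed}. It is not needed for the convergence proof. The construction pulls two agents apart in the first step and lets memory draw them back to exactly the threshold distance.

\begin{prop}
For every $\alpha\in(0,1)$, with $n=22$ and $\epsilon=\frac15$, there is an initial state in $[0,1]^n$ whose limit is not a fixed point.
\end{prop}

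\begin{proof}
We first describe an agent that is isolated from time $1$ on. Let $\theta(0)=1$, $\theta(1)=0$ and $\Delta\theta(k)=-g_\theta(k)$ for $k\ge1$. Each new term is a convex combination of earlier ones, so $\theta(k)\in[0,1]$. We have $\Delta\theta(1)=w_1>0$. If $k\ge1$ and $\theta(1)<\dots<\theta(k+1)$, then
\begin{align*}
\Delta\theta(k+1)&=\sum_{s=0}^kw_{k+1-s}\big(\theta(s)-\theta(k+1)\big)\\
&\ge\rho_k\sum_{s=0}^kw_{k-s}\big(\theta(s)-\theta(k+1)\big)
=\rho_k\Big(1-\sum_{r=0}^kw_r\Big)\Delta\theta(k)>0 .
\end{align*}
Here the terms with $s=0$ agree, and for $s\ge1$ we applied Proposition \ref{prop:w} to negative differences. Thus, for $k\ge1$, $\theta(k)$ increases strictly to a limit $\tau\in(0,1]$.

We work in $[-10,10]$ with threshold $4$. The map $z\mapsto(z+10)/20$ transfers the example to $[0,1]$ with threshold $\frac15$. Put $R=8+2\tau$. Place one \emph{inner} agent at $1+\tau$, two \emph{outer} agents at $R-4$, and eight outer agents at $R$. Add the mirror images of these eleven agents about $0$. The solution stays symmetric, so we describe only its positive half. Let $y(k)$ be the mean of its ten outer agents. We claim that for every $k\ge1$:
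\begin{itemize}
\item the inner agent is at $2+\tau-\theta(k)$;
\item the outer agents lie in $[R-2,R]$, and $y(k)\ge R-\frac32$.
\end{itemize}
The formula for the inner agent and the bound on $y$ also hold at $k=0$, where $y(0)=R-\frac45$.

At time $0$ the inner agent sees itself, its mirror image and the two agents at $R-4$, so it moves to $2+\tau$. The agents at $R-4$ see the eleven agents of the positive half and move to $R-\frac{15+\tau}{11}>R-\frac32$. The agents at $R$ move to $R-\frac45$. This proves the claim for $k=1$.

Suppose it holds up to time $k$. The inner agent lies in $(2,2+\tau]$, so it is more than $4$ from its mirror image and at least $4+\tau$ from every outer agent. It is therefore isolated, and the recursion for $\theta$ gives its position at time $k+1$. The ten outer agents see exactly one another, and all their opinions so far lie in $[R-4,R]$. Each of them satisfies
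\[
R\ge x_i(k+1)=y(k)-\tfrac1{10}g_{x_i}(k)\ge R-\tfrac32-\tfrac4{10}>R-2 .
\]
Also, $y(k+1)=y(k)-\frac1{10}g_y(k)$ is a convex combination of $y(0),\dots,y(k)$, so it is at least $R-\frac32$. This completes the induction.

The two inner agents converge to $2$ and $-2$, which are exactly the threshold apart. By Proposition \ref{prop:fixed}, the limit is not a fixed point.
\end{proof}

\section{Conclusion}

Convergence of the fractional-order HK model rests on one inequality for the memory energy. Applied to the whole configuration, it gives the dissipation law \eqref{eq:energy}, which forces the agents into permanent clusters. Applied to the mean of a cluster, it gives the telescoping bound \eqref{eq:length}, which forces that mean to converge. The limiting clusters are always at least the threshold apart, and they are strictly farther apart for almost every initial state.

The argument gives no bound on the time after which the neighbor sets are constant. Estimating that time, and treating weights whose consecutive ratios are not monotone, are natural next questions.

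\end{document}
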